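# Learning (k,l)-contextual tree languages from optimal samples and without knowing the parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(k,l)$-contextual tree languages are known to be identifiable in the limit from positive examples when $k$ and $l$ are given. This paper determines how much data that takes, with lower bounds that hold for every learner. It also removes the assumption that $k$ and $l$ are given: one algorithm identifies all contextual tree languages, together with their least parameters, in polynomial time from polynomially much positive data and a single negative example, provided that equal subtrees are stored once. Neither the negative example nor the sharing of subtrees can be dropped.

## 1 Introduction

Web pages are unranked trees, and their regularities are often local. Raeymaekers, Bruynooghe and Van den Bussche [14] model such regularities by $(k,l)$-contextual tree languages. Such a language is given by a set of permitted fragments, called forks, of width at most $k$ and height at most $l$. Their main theorem [14, Propositions 5 and 6] states that, for given $k$ and $l$, each of these languages has a characteristic sample and is identified in the limit from positive examples.

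That theorem leaves two matters open. The first is the amount of data. For a language with $n$ forks, its proof gives up to $2^n$ examples of unspecified size. The general theory of lattice learners [9] gives $n$ examples, but does not bound their size. The second is the choice of $k$ and $l$. The search for these parameters in [14] uses negative examples, and no bound is proved on its time or data.

The contributions of this paper are the following.

- A language with $n$ forks has a characteristic sample with $n$ distinct subtrees and, for $k\ge2$, at most $(k^n-1)/(k-1)$ nodes. For $k,l\ge2$, no learner can improve either number (Theorem 1).
- For fixed $k,l\ge2$ and an alphabet of $\sigma\to\infty$ symbols, the worst-case number of nodes needed is
$$\gamma_{k,l}^{(1+o(1))\sigma^m},\qquad m=1+k+\dots+k^{l-2}.$$
The constant $\gamma_{k,l}$ is the growth rate of the number of paths in a class of acyclic graphs. For instance, $\gamma_{2,3}$ is the golden ratio, and for $l\ge3$ we have $\ln\gamma_{k,l}=\Theta(1/l)$ uniformly in $k$ (Proposition 5 and Theorem 2).
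- Every contextual language has a unique least pair of parameters. A polynomial-time algorithm finds this pair and the forks from polynomial data containing at most one negative example. With no negative example this is impossible (Theorem 3).

Section 2 gives the definitions and the bounds in terms of $n$. Section 3 treats alphabets of a given size. Related work is discussed in Section 4. The parameters are learned in Section 5. Section 6 lists open questions and Section 7 concludes.

## 2 (k,l)-Contextual Tree Languages

Section 2.1 recalls the notions of [14]. Section 2.2 reduces a contextual language to its trees of width at most $k$. Section 2.3 derives the optimal sample bounds.

### 2.1 Preliminary Definitions

Let $T(\Sigma)$ be the set of finite ordered trees over a finite nonempty alphabet $\Sigma$. The *children* of $f(t_1,\dots,t_j)$ are the trees $t_i$. The height of a tree is its number of levels. Its width is the largest number of children of a node, and it is *$k$-ary* if its width is at most $k$. The *truncation* $t|_j$ consists of the top $j$ levels of $t$; it is empty for $j=0$.

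For a set $E$ of trees, $sub(E)$ is the set of their subtrees, and $E_k$ is the set of $k$-ary members of $sub(E)$. We write $|t|$ for the number of nodes of $t$, and $\|E\|=\sum_{t\in E}|t|$. Algorithms store $E$ as an acyclic graph with one vertex for each member of $sub(E)$. The number of vertices and edges of this graph is the *shared size* of $E$. It is at most $2\|E\|$.

The set $R_{(k,l)}(t)$ of *$(k,l)$-roots* of $t=f(t_1,\dots,t_j)$ is $\{f\}$ if $l=1$. Otherwise it consists of the trees obtained by choosing $\min(k,j)$ successive children and placing a $(k,l-1)$-root of each below $f$. The set $F_{(k,l)}(E)$ of *forks* of $E$ consists of the roots of all members of $sub(E)$. Note that $R_{(k,l)}(t)$ depends only on $t|_l$. For $j\le l$, truncation maps $R_{(k,l)}(t)$ onto $R_{(k,j)}(t)$, and $F_{(k,l)}(E)$ onto $F_{(k,j)}(E)$.

**Definition 1.** *A language is $(k,l)$-contextual if it has the form $L_{(k,l)}(G)=\{t\mid F_{(k,l)}(t)\subseteq G\}$. The representative set of such a language $L$ is $N_L=F_{(k,l)}(L)$. A language is contextual if it is $(k,l)$-contextual for some $k,l\ge1$.*

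These languages are closed under taking subtrees. Put $[k,l]_E=L_{(k,l)}(F_{(k,l)}(E))$. We use two facts from [14, Section 3].

- The language $[k,l]_E$ is the least $(k,l)$-contextual language containing $E$, and its representative set is $F_{(k,l)}(E)$.
- (Anti-monotonicity.) If $k'\ge k$ and $l'\ge l$, then $[k',l']_E\subseteq[k,l]_E$.

In particular, a $(k,l)$-contextual language is also $(k',l')$-contextual.

A finite set $S$ is a *characteristic sample* of $L$ if $[k,l]_S=L$. To compare arbitrary learners, we use the following notion, as in [4].

**Definition 2.** *A finite set of examples is sufficient for $L$, for a given learner, if it is consistent with $L$ and the learner returns a description of $L$ on every finite input that includes it and is consistent with $L$. A learner is successful on a class if every language in the class has a sufficient sample.*

In Sections 2 and 3, all examples are positive and the class is that of the $(k,l)$-contextual languages. For the learner $E\mapsto[k,l]_E$ of [14], the sufficient samples are exactly the characteristic ones.

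### 2.2 Prunings and Canonical Samples

A *$k$-pruning* of $t$ is obtained by keeping $k$ successive children at every node that has more than $k$, and deleting the other children. By induction, the $(k,l)$-roots of $t$ are the $l$-truncations of its $k$-prunings. Thus a $k$-ary tree $u$ has the single root $u|_l$.

**Proposition 1.** *Let $L$ be $(k,l)$-contextual.*

*(a) A tree is in $L$ if and only if all its $k$-prunings are.*

*(b) If all children of $t$ are in $L$, and $t|_l=t'|_l$ for some $t'\in L$, then $t\in L$.*

**Proof** A subtree of a pruning of $t$ is a pruning of a subtree of $t$. Conversely, a pruning of the subtree at a node $v$ extends to a pruning of $t$, by choosing the children so as to keep the path to $v$. Hence the forks of $t$ are exactly the forks of its prunings, which gives (a). In (b), every fork of $t$ is a fork of a child or a root of $t'$. □

**Proposition 2.** *Let $L$ be $(k,l)$-contextual with $n$ forks. There is a subtree-closed set $C\subseteq L$ of $n$ trees, all $k$-ary, with the following properties.*

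*(a) The $l$-truncations of the members of $C$ are the members of $N_L$.*

*(b) Distinct trees that occur as proper subtrees of members of $C$ have distinct $(l-1)$-truncations.*

*(c) If $K\supsetneq L$ is $(k,l)$-contextual, then $K\setminus L$ contains a $k$-ary tree whose children are all in $C$.*

**Proof** Let $K$ be $(k,l)$-contextual, and let $C$ be a subtree-closed list of $k$-ary trees of $K$ with $F_{(k,l)}(C)\ne N_K$. By Proposition 1(a), some $k$-ary $u\in K$ has $u|_l\notin F_{(k,l)}(C)$. Take one of least height. Each child of $u$ then has the same $l$-truncation as a member of $C$. Replace each child by the earliest member of $C$ with the same $(l-1)$-truncation. The resulting tree $t$ has $t|_l=u|_l$, and it is in $K$ by Proposition 1(b).

Starting from the empty list, apply this step with $K=L$ and append $t$ each time. Each step adds exactly one fork, which gives (a). Every proper subtree is a child of a member, and hence is the earliest member with its $(l-1)$-truncation. This gives (b). One more step, with the larger language $K$, gives (c). □

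We call $C$ a *canonical sample* of $L$.

*Example 1.* Let $f$ have $k$ children, each equal to $g(a,\dots,a,b)$ with $k$ leaves $a$. This tree has $O(k^2)$ nodes but $2^k$ different $(k,3)$-roots. Collecting all forks can therefore take exponential time.

**Proposition 3.** *Given $E$, $k$, $l$ and a bound $b$, one can compute $F_{(k,l)}(E)$ in shared form, or report that it has more than $b$ members, in time polynomial in $b$ and the shared size of $E$.*

**Proof** Compute $R_{(k,j)}(v)$ for all $v\in sub(E)$ by the defining recursion, storing equal trees once. Do this for $j=1,2,\dots$, up to the smaller of $l$ and the greatest height in $E$. None of these sets has more members than $F_{(k,l)}(E)$. We may therefore stop as soon as one of them, or the product set for one choice of successive children, has more than $b$ members. □

Taking $b$ to be the cardinality of $G$ gives a polynomial-time membership test for $L_{(k,l)}(G)$.

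### 2.3 Learning from Positive Examples

Let $l\ge2$. The *state* of a tree is its $(l-1)$-truncation. A $k$-ary tree is *rigid* if distinct members of its set of subtrees have distinct states. Our lower bounds on sample size all come from rigid trees.

**Proposition 4.** *Let $t$ be rigid. For every successful learner, a sufficient sample for $[k,l]_{\{t\}}$ contains a tree whose number of nodes and height are at least those of $t$.*

**Proof** Put $L=[k,l]_{\{t\}}$. We first show, by induction on height, that every $k$-ary $u\in L$ is a subtree of $t$. Some subtree $v$ of $t$ has $v|_l=u|_l$. So $u$ and $v$ have the same root label and the same number of children, and corresponding children have the same state. The children of $u$ are subtrees of $t$ by induction. Rigidity now gives $u=v$.

Let $L'$ be the least $(k,l)$-contextual language containing the proper subtrees of $t$. By rigidity, $N_{L'}=N_L\setminus\{t|_l\}$, so $L'\subsetneq L$. A tree in $L\setminus L'$ has a subtree with a $k$-pruning $u$ such that $u|_l=t|_l$. Since $u\in L$, the first paragraph and rigidity give $u=t$. Such a tree is therefore at least as large and as high as $t$.

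Let $S$ and $S'$ be sufficient for $L$ and $L'$. If $S\subseteq L'$, the learner must return both $L$ and $L'$ on $S\cup S'$. Hence $S$ meets $L\setminus L'$. □

**Theorem 1.** *Put $B_n=1+k+\dots+k^{n-1}$.*

*(a) Every $(k,l)$-contextual language $L$ with $n$ forks has a characteristic sample $S$ with exactly $n$ distinct subtrees and shared size at most $(k+1)n$. If $k\ge2$, then $\|S\|\le B_n$.*

*(b) This sample is also sufficient for the learner $E\mapsto[k,l]_{E_k}$, which runs in polynomial time, uniformly in $k$ and $l$.*

*(c) Let $k,l\ge2$, and let $\Sigma$ have at least $n\ge1$ symbols. There is a language with $n$ forks for which every sufficient sample, for every successful learner, has at least $n$ distinct subtrees and at least $B_n$ nodes.*

**Proof** (a) Let $c_1,\dots,c_n$ be a canonical sample $C$, in order of construction, so that $|c_i|\le B_i$. Let $S_i$ consist of those trees among $c_1,\dots,c_i$ that are not proper subtrees of another of them. Put $S=S_n$. Then $sub(S)=C$, so $S$ is characteristic and has the stated shared size.

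For $k\ge2$ we show $\|S_i\|\le B_i$ by induction. This is clear for $i\le1$. If $c_{i-1}$ is a child of $c_i$, then $c_{i-1}$ leaves the sample when $c_i$ enters, and
$$\|S_i\|\le\|S_{i-1}\|+1+(k-1)B_{i-1}\le B_i.$$
Otherwise $|c_i|\le1+kB_{i-2}=B_{i-1}$, where $B_0=0$, and $\|S_i\|\le2B_{i-1}\le B_i$.

(b) If $S\subseteq E\subseteq L$, then $C\subseteq E_k\subseteq L$, so the output is $L$. The set $E_k$ has no more forks than members, so Proposition 3 gives the time bound.

(c) Take distinct symbols $f_1,\dots,f_n$. Put $t_1=f_1$ and $t_i=f_i(t_{i-1},\dots,t_{i-1})$, with $k$ children. The tree $t_n$ is rigid and has $n$ forks, height $n$ and $B_n$ nodes. Apply Proposition 4, noting that a tree of height at least $n$ has at least $n$ distinct subtrees. □

Every positive presentation of $L$ eventually includes $S$. So Theorem 1(a) contains the identification theorem of [14].

## 3 Samples over a Given Alphabet

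The language in Theorem 1(c) uses a new symbol for each fork. In [14], however, the alphabet is given in advance. Throughout this section we fix $k,l\ge2$ and put
$$d=l-2,\qquad m=1+k+\dots+k^d.$$
Thus $m$ is the number of nodes of a *complete state*, that is, a complete $k$-ary tree of height $d+1$. Let $M(\sigma)$ be the least number such that every $(k,l)$-contextual language over $\sigma$ symbols has a characteristic sample with at most $M(\sigma)$ nodes. Section 3.1 defines the constant that governs $M$, and Section 3.2 proves matching bounds.

### 3.1 Networks

**Definition 3.** *A network is a finite acyclic directed multigraph of out-degree at most $k$ in which there is at most one path of length at most $d$ from any vertex to any other. Let $g(q)$ be the largest number of paths, including the empty one, that start at one vertex of a network with at most $q$ vertices. Put*
$$\gamma_{k,l}=\limsup_{q\to\infty}g(q)^{1/q}.$$

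**Proposition 5.** *We have $\gamma_{k,2}=k$, and $\gamma_{k,3}$ is the positive root of $x^k=x^{k-1}+\dots+x+1$. For all $l\ge3$,*
$$2^{1/(l-1)}\le\gamma_{k,l}\le1+\frac1{l-2}.$$

**Proof** Let $p_1\le p_2\le\dots$ be the numbers of paths starting at the vertices of a network. In this order, every vertex comes after its successors.

For $d=0$ we have $p_i\le1+kp_{i-1}$, with equality for a chain of $k$-fold edges. For $d=1$ the condition says that there are no parallel edges. So $p_i\le1+p_{i-1}+\dots+p_{i-k}$, with equality when each vertex points to the $k$ preceding ones, as far as these exist. This gives the two exact values.

Let $d\ge1$ and $Q_i=p_1+\dots+p_i$. For $1\le j\le d$, at most $m$ paths from vertex $i$ are shorter than $j$. Hence $p_i$ is at most $m$ plus the sum of $p_v$ over the endpoints $v$ of the paths of length $j$ from $i$. All these endpoints, over all $j$, are distinct and precede $i$. Summing over $j$ gives $dp_i\le dm+Q_{i-1}$. Therefore $Q_i\le(1+1/d)Q_{i-1}+m$, which proves the upper bound.

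For the lower bound, take a sequence of vertices and join each to the next both by an edge and by a new path of length $d+1$. This is a network, and every $d+1$ further vertices double the number of paths from the first vertex to the last. □

### 3.2 The Size of Characteristic Samples

Write $\gamma=\gamma_{k,l}$. Asymptotic notation refers to $\sigma\to\infty$.

**Proposition 6.** $\ln M(\sigma)\le(\ln\gamma+o(1))\sigma^m$.

**Proof** Let $C$ be a canonical sample. Consider the shared graph of the proper subtrees of its members. The size of each of these trees is the number of paths starting at its vertex. By Proposition 2(b), the vertices have distinct states.

Call a vertex *good* if its state is complete and has $m$ different labels. The paths of length at most $d$ from a good vertex end at distinct vertices. There are at most $\sigma^m$ good vertices. The number $e$ of other vertices is $O(\sigma^{m-1})$, because their states have fewer than $m$ nodes or repeat a label.

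Cut a topological order into at most $2e+1$ intervals, each of which is a run of good vertices or a single other vertex. Each interval induces a network. A path that enters an interval of $q$ vertices has at most $g(q)$ continuations inside it. It then stops or leaves by one of at most $k$ edges, and it never returns.

For each $\varepsilon>0$ there is a constant $A\ge1$ with $g(q)\le A(\gamma+\varepsilon)^q$ for all $q$. Hence every proper subtree has at most
$$Z=((k+1)A)^{2e+1}(\gamma+\varepsilon)^{\sigma^m+e}$$
nodes. So $\|C\|\le n(1+kZ)$, where the number $n$ of forks is at most polynomial in $\sigma$. Take logarithms, and then let $\varepsilon$ tend to $0$. □

For the lower bound we pack nearly all states into labeled copies of one network. We use the following consequence of the theorem of Pippenger and Spencer [13].

> Fix $r\ge2$. Consider $r$-uniform hypergraphs on a growing number of points, in which every point lies in exactly $\Delta>0$ edges and any two points lie together in $o(\Delta)$ edges. These hypergraphs have families of disjoint edges that cover all but a fraction $o(1)$ of the points.

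**Proposition 7.** *Over $\sigma$ symbols there is a rigid tree $t$ with $\ln|t|\ge(\ln\gamma-o(1))\sigma^m$.*

**Proof** For $d=0$, take the tree $t_\sigma$ from the proof of Theorem 1(c). Let $d\ge1$, and fix $q$ with $g(q)>q$. Some network with at most $q$ vertices has vertices $a\ne z$ joined by $p\ge g(q)/q$ paths. Delete all vertices that lie on none of these paths. Then no edge enters $a$ and no edge leaves $z$.

*The pattern.* Add a return path from $z$ to $a$ through $2d$ new vertices. The resulting graph $\Gamma$ has $r\le q+2d$ vertices and no cycle of length at most $2d$. It still has at most one path of length at most $d$ between any two vertices. Indeed, two such paths could separate and rejoin only at old vertices, and a path that short between old vertices cannot use the return path.

Give each vertex of $\Gamma$ exactly $k$ ordered successors by attaching new, disjoint, complete $k$-ary trees of height $d$. Let $V$ be the set of all nodes, including the attached ones. For $v\in\Gamma$, the paths of length at most $d$ from $v$ have $m$ distinct endpoints, which form the *ball* of $v$. The balls cover $V$. Different vertices have different balls, since otherwise there would be a cycle of length at most $2d$.

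*Packing.* An injective labeling $V\to\Sigma$ assigns to each $v\in\Gamma$ a complete state, read from the paths of length at most $d$ from $v$. These $r$ states have different root labels. Form the hypergraph whose points are the $(1-o(1))\sigma^m$ complete states with distinct labels, and whose edges are the $r$-sets arising from injective labelings.

The permutations of $\Sigma$ preserve this hypergraph and act transitively on its points, so it is regular. An edge arises from at most $r!$ labelings, because the balls cover $V$. The degree is therefore $\Omega(\sigma^{|V|-m})$. Prescribing the states of two vertices prescribes at least $m+1$ labels, so two points lie together in $O(\sigma^{|V|-m-1})$ edges.

The quoted theorem now gives $(1-o(1))\sigma^m/r$ labelings with disjoint sets of states. We call them *blocks*.

*Applying a block.* A *port* is a labeled complete $k$-ary tree of height $d$. The port of a block is the $d$-truncation of the state of $a$. Let $u$ be a tree such that $u|_d$ is this port. Redirect the last edge of the return path from $a$ to the root of $u$, and unfold the resulting acyclic graph from $a$ into a tree $u'$.

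A path of length at most $d$ from a vertex of $\Gamma$ reaches only the top $d$ levels of $u$, and these equal the port. So every vertex of $\Gamma$ keeps its state. It follows that:

- $u'|_d=u|_d$ and $|u'|\ge p|u|$;
- each subtree of $u'$ is a subtree of $u$, has height at most $d$, or is one of $r$ trees that carry the $r$ states of the block.

*Connecting the ports.* Form a directed graph on the ports, with loops allowed. It has one edge $x\to y$ whenever some complete state has first child $x$ and $d$-truncation $y$. For each edge, fix such a state $s(x,y)$. Different edges receive different states.

Given $x$, exactly $k^{d-1}$ labels of $y$ are free. Given $y$, exactly $k^{d-1}$ labels of $x$ are free. So all in-degrees and out-degrees equal $\sigma^{k^{d-1}}$. The graph is also strongly connected. To go from $x$ to $y$, take a complete tree of height $2d$ whose top $d$ levels are $y$ and whose leftmost subtree of height $d$ is $x$. Then read the $d$-truncations upwards along its leftmost branch.

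The graph therefore has an Euler tour. There are $\sigma^{m-k^d}$ ports, so the tour has length $\sigma^{m-k^d+k^{d-1}}\le\sigma^{m-1}$. Discard the blocks that contain some state $s(x,y)$. There remain $(1-o(1))\sigma^m/r$ blocks.

*Assembly.* Start with $u$ equal to the first port of the tour, and follow the tour. At the first visit to a port, apply to $u$ in succession all remaining blocks with that port. On traversing an edge $x\to y$, replace $u$ by the tree obtained from $s(x,y)$ by substituting $u$ for its first child. This new tree has state $s(x,y)$. Throughout, $u|_d$ is the current port.

Let $t$ be the final tree. Its subtrees of height at most $d$ are their own states. Each other subtree was created with a complete state that is used nowhere else in the construction. So $t$ is rigid, and
$$\ln|t|\ge(1-o(1))\frac{\sigma^m}{r}\ln p\ge(1-o(1))\,\sigma^m\,\frac{\ln(g(q)/q)}{q+2d}.$$
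Since $\gamma>1$, we can choose $q$ with $g(q)>q$ so that the last fraction is arbitrarily close to $\ln\gamma$. □

Propositions 4, 6 and 7 together give:

**Theorem 2.** *For fixed $k,l\ge2$,*
$$M(\sigma)=\gamma_{k,l}^{(1+o(1))\sigma^{1+k+\dots+k^{l-2}}}.$$
*The lower bound holds for the sufficient samples of every successful learner.*

*Example 2.* For $(k,l)=(2,3)$, parameters that occur repeatedly in the experiments of [14], the optimal worst-case sample has $\big((1+\sqrt5)/2\big)^{(1+o(1))\sigma^3}$ nodes. By Theorem 1, shared size $O(\sigma^7)$ is enough.

## 4 Related Work

We discuss work on strings and on general language classes in Section 4.1, and work on trees in Section 4.2.

### 4.1 String Based and General Methods

Identification in the limit is due to Gold [8]. Characteristic samples for positive data were used by Angluin [1], and strictly testable string languages were learned by García and Vidal [7]. Heinz, Kasprzik and Kötzing [9] treat learners of this kind uniformly, as learners that climb a lattice. The requirement of polynomial time and data, and the two-language argument in Proposition 4, follow de la Higuera [4].

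Learning from all positive examples and a finite core of negative ones was studied by Motoki [12] and by Baliga, Case and Jain [2]. That work concerns learnability without polynomial bounds. Without such bounds, it is easy to manage with one negative example here, because the languages $[j,j]_L$ form a descending chain. But raising one parameter to match the other can increase the number of forks exponentially. Theorem 3 achieves one negative example, polynomial time and polynomial data simultaneously.

### 4.2 Tree Based Methods

The closest predecessors of [14] are the learners for $k$-testable ranked tree languages of García [5] and Knuutila [10]. Proposition 1 connects the unranked classes to ranked ones. Proposition 2 then adapts the familiar device of taking one tree for each transition of an automaton. Shared representations of examples are used, for instance, by Marušić and Worrell [11] in query learning.

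Graphs with the path condition of Definition 3 are known as $d$-geodetic [15]. The assembly in Proposition 7 borrows the idea of joining cycles from the construction of de Bruijn sequences. We know of no earlier determination of the rate in Theorem 2.

One could avoid the parameters by learning a deterministic tree automaton through state merging [6, 3]. Those methods use negative examples or complete annotations, and their guarantees depend on the size of the automaton. That size can be exponential in a power of the size of the representative set.

*Example 3.* Take $(k,l)=(2,3)$. Permit the leaves $b,a_1,\dots,a_r$ and the trees $g(b,a_i)$ and $g(a_i,b)$. Also permit $f(x,y)$ whenever $x$ and $y$ are such $g$-trees with different indices. These forks have $O(r^2)$ nodes in total. For nonempty $I=\{i_1,\dots,i_j\}$, put $g_I=g(b,a_{i_1},b,\dots,a_{i_j},b)$. Then $f(g_I,g_J)$ is accepted exactly when $I\cap J=\emptyset$. A deterministic bottom-up automaton must therefore distinguish all $2^r-1$ trees $g_I$.

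## 5 Learning the Parameters

We now consider the class of all contextual languages. Section 5.1 shows that each has least parameters, and that positive examples alone do not suffice. Section 5.2 gives the algorithm, and Section 5.3 constructs a sufficient sample for it.

### 5.1 Least Parameters

**Proposition 8.** *For every contextual language $L$ there is a pair $(k_0,l_0)$ such that $L$ is $(k,l)$-contextual exactly when $k\ge k_0$ and $l\ge l_0$.*

**Proof** The valid pairs are closed upwards, so it suffices to show that they are closed under componentwise minimum. Let $(k,l)$ and $(k',l')$ be valid, with $k\le k'$ and $l\ge l'$. Put $K=[k,l']_L$.

Since $L$ is closed under $k$-pruning, each member of $F_{(k,l')}(L)$ is the $l'$-truncation of a tree of $L$. Applying Proposition 1(b) for $(k',l')$ from the leaves upwards, we find that every $k$-ary tree of $K$ is in $L$. Proposition 1(a), applied to $K$ and to $L$, gives $K=L$. □

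If $l_0=1$ then $k_0=1$, since $k$ plays no role in forks of height 1. We define the *size* of $L$ as
$$s=k_0+l_0+\|F_{(k_0,l_0)}(L)\|.$$

The next proposition is a form of Gold's argument [8].

**Proposition 9.** *No learner has sufficient samples without negative examples for all contextual languages.*

**Proof** Let $S$ be such a sample for $T(\Sigma)$, and let $h$ bound the heights in $S$. The trees of height at most $h$ form a $(1,h+1)$-contextual language. Let $S'$ be such a sample for it. On $S\cup S'$ the learner would have to return both languages. □

### 5.2 Algorithm

**Admissible pairs** A pair $(k,l)$ is *admissible* for $E$ if $F_{(k,l)}(E)=F_{(k,l)}(E_k)$. Its *cost* for $E$ is $k+l+\|F_{(k,l)}(E)\|$. Let $H_j(E)$ be the intersection of the languages $[k,l]_E$ over all admissible pairs of cost at most $j$. An empty intersection is $T(\Sigma)$. The individual languages need not be comparable, but the $H_j(E)$ form a descending chain. One negative example can select a position in this chain.

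**Neighbors** An *edit* deletes the last child of the root of a tree, appends a new last child to the root, or replaces one child of the root by a new one. A *neighbor* of $E$ is the result of one edit of a member of $sub(E)$, where the new child, if any, is in $sub(E)$.

**Algorithm 1** Learning without parameters

*Input:* Finite sets $Pos$ and $Neg$ of positive and negative examples of a contextual language.

*Output:* Parameters $k,l$ and a set of forks.

1. Let $w$ and $h$ be the greatest width and height in $Pos$, both $0$ if $Pos$ is empty. List the pairs with $k\le w+1$ and $l\le h+1$ that are admissible for $Pos$.
2. Find the least $j\ge0$ with $H_j(Pos)\cap Neg=\emptyset$.
3. Add to $Neg$ all neighbors of $Pos$ that are outside $H_j(Pos)$.
4. Among the listed pairs with $[k,l]_{Pos}\cap Neg=\emptyset$, minimize first $l$ and then $k$. Return $k$, $l$ and $F_{(k,l)}(Pos)$.

**Proposition 10.** *Algorithm 1 returns a hypothesis consistent with its input, in time polynomial in the shared size of the input.*

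**Proof** If $k>w$ and $l\ge2$, all trees of $[k,l]_{Pos}$ have width at most $w$. If $l>h$, all have height at most $h$. Hence lowering a larger $k$ to $w+1$, or a larger $l$ to $h+1$, changes neither the forks of $Pos$, nor admissibility, nor the language. It also lowers the cost. So the listed pairs determine every $H_j(Pos)$.

The pair $(w+1,h+1)$ is admissible, and its language is $sub(Pos)$. This language is contained in the target and in every $H_j(Pos)$. So steps 2 and 4 always succeed, and the output is consistent.

An admissible pair has no more forks than $sub(Pos)$ has members. Proposition 3 therefore lets us test admissibility, compute the forks and perform all membership tests in polynomial time. Costs are computed in binary from the shared form. In step 2, only $0$ and the costs of the listed pairs need to be tried. Finally, there are polynomially many pairs and neighbors. □

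### 5.3 Learning with One Negative Example

Fix a contextual language $L$ with least parameters $(k_0,l_0)$ and size $s$. Let $C$ be a canonical sample for these parameters. It has $n\le s$ members. We first show that any fork, for any parameters, occurs in a small example.

**Proposition 11.** *Let $K$ be $(k_0,l_0)$-contextual with canonical sample $C_K$, and let $x\in F_{(k,l)}(K)$, for arbitrary $k$ and $l$. Then $x$ is a $(k,l)$-root of a tree of $K$ that has width at most $\max(k,k_0)$ and at most $|x|$ distinct subtrees outside $C_K$.*

**Proof** Take a tree of $K$ that has $x$ as a $(k,l)$-root, and let $X$ be the set of nodes of this occurrence of $x$. Pass to a $\max(k,k_0)$-pruning that keeps $X$. It is in $K$ by Proposition 1(a), and it still has the root $x$.

Replace each maximal subtree $v$ disjoint from $X$ by some $c\in C_K$ with $c|_{l_0}\in R_{(k_0,l_0)}(v)$. Then $R_{(k_0,j)}(c)\subseteq R_{(k_0,j)}(v)$ for all $j\le l_0$. By the recursion for roots, no node of $X$ acquires a new $(k_0,l_0)$-root. So the tree remains in $K$. It keeps the root $x$, and all its subtrees at nodes outside $X$ are in $C_K$. □

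We call such a tree a *witness* for $x$. A few witnesses make the chain computed from the examples agree with that of $L$ up to position $s$.

**Proposition 12.** *There is a set $S$ with $C\subseteq S\subseteq L$, of width at most $s$ and with $O(s^3)$ distinct subtrees, such that $H_j(P)=H_j(L)$ whenever $S\subseteq P\subseteq L$ and $j\le s$.*

**Proof** Only pairs with $k,l\le s$ matter. Start with $C$ and add two kinds of trees.

First, for each such pair with $\|F_{(k,l)}(L)\|\le s$, add a witness for every fork. If the pair is admissible for $L$, choose these witnesses $k$-ary. For $k\ge k_0$, Proposition 11 with $K=L$ does this. For $k<k_0$, use $K=L_k$, the set of $k$-ary trees of $L$. In that case $l_0\ge2$, so $L_k$ is the $(k_0,l_0)$-contextual language defined by the $k$-ary members of $N_L$. It has at most $n$ forks. Each pair thus contributes at most $s+n$ distinct subtrees.

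Second, for each $k\le s$, take the least $l\le s$ with $\|F_{(k,l)}(L)\|>s$, if there is one. Each of these forks has at most $1+ks$ nodes, because its children, if any, belong to $F_{(k,l-1)}(L)$. Select forks one at a time until their total size exceeds $s$, and add a witness for each. This contributes at most $s+1+ks$ distinct subtrees for each $k$.

In total there are $O(s^3)$ distinct subtrees. Now let $S\subseteq P\subseteq L$ and $k,l\le s$. If $\|F_{(k,l)}(L)\|\le s$, then $P$ and $L$ have the same forks, and hence the same cost and the same language. Admissibility for $L$ implies admissibility for $P$, by the choice of witnesses. The converse follows from $P_k\subseteq L_k$.

If instead $\|F_{(k,l)}(L)\|>s$, the witnesses of the second kind give $\|F_{(k,l')}(P)\|>s$ for some $l'\le l$. Truncation is onto, so $\|F_{(k,l)}(P)\|>s$ as well. The pair then costs more than $s$ for both $P$ and $L$. □

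Every $H_j(L)$ contains $L$. The pair $(k_0,l_0)$ is admissible for $L$ and has cost $s$. So there is a least $j_0\le s$ with $H_{j_0}(L)=L$. The next proposition supplies a small negative example that selects $j_0$.

**Proposition 13.** *If $j_0>0$, then $H_{j_0-1}(L)\setminus L$ contains a $k_0$-ary tree whose children are all in $C$.*

**Proof** Let $A$ be the set of pairs that are admissible for $L$ and cost less than $j_0$. Put
$$K=\bigcap_{(k,l)\in A}[\min(k,k_0),\min(l,l_0)]_L.$$
This is an intersection of $(k_0,l_0)$-contextual languages, so it is $(k_0,l_0)$-contextual. By anti-monotonicity, $K\supseteq H_{j_0-1}(L)\supsetneq L$. Proposition 2(c) gives a $k_0$-ary $t\in K\setminus L$ with children in $C$. It remains to show that $t\in[k,l]_L$ for each $(k,l)\in A$.

Put $l'=\min(l,l_0)$. We first show $t\in[k,l']_L$. For $k\le k_0$ this is immediate. For $k>k_0$, since $t$ and the members of $C$ are $k_0$-ary,
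$$F_{(k,l')}(t)=F_{(k_0,l')}(t)\subseteq F_{(k_0,l')}(L)=F_{(k_0,l')}(C)=F_{(k,l')}(C)\subseteq F_{(k,l')}(L).$$
This finishes the case $l\le l_0$.

Let $l>l_0$. Truncating the equation that defines admissibility gives $F_{(k,l_0)}(L)=F_{(k,l_0)}(L_k)$. Let $u$ be a $k$-pruning of $t$. Since $t\in[k,l_0]_L$, every subtree of $u$ has the same $l_0$-truncation as a tree of $L_k$. Applying Proposition 1(b) from the leaves upwards gives $u\in L$. So all $k$-prunings of $t$ are in $[k,l]_L$, and Proposition 1(a) gives $t\in[k,l]_L$. □

Once step 2 has selected $j_0$, the algorithm can test membership in $L$ by itself. It remains to see that testing the neighbors exposes all parameters that are too small.

**Proposition 14.** *Let $C\subseteq P\subseteq L$, and let $(k,l)$ be admissible for $P$. If $l<l_0$, or if $l=l_0$ and $k<k_0$, then $[k,l]_P\setminus L$ contains a neighbor of $C$.*

**Proof** In both cases $l_0\ge2$. We begin with an observation. Let $K\supseteq L$ be $(k_0,l_0)$-contextual. Suppose that one edit turns a $k_0$-ary $u\in L$ into a $k_0$-ary $t\in K\setminus L$ whose children are in $L$. Replace $u$, and the new child if there is one, by the members of $C$ with the same $l_0$-truncations, and perform the same edit. The result is a $k_0$-ary neighbor of $C$ with the same $l_0$-truncation as $t$. By Proposition 1(b) it is in $K$. It is not in $L$, since otherwise $t$ would be in $L$ by the same proposition.

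*Case $l<l_0$.* Put $K=[k_0,l_0-1]_L=[k_0,l_0-1]_C$. By minimality of $l_0$, we have $K\supsetneq L$. Proposition 2(c) gives a $k_0$-ary $t'\in K\setminus L$ with children in $C$. Some $c\in C$ has $c|_{l_0-1}=t'|_{l_0-1}$.

Transform $c$ into $t'$ by edits as follows. If $l_0>2$, replace the children one at a time. If $l_0=2$, delete the children of $c$ and then append those of $t'$. All intermediate trees are $k_0$-ary, have children in $C$ and have the same $(l_0-1)$-truncation. So all of them are in $K$.

Some edit in this sequence leads from $L$ to its complement. The observation gives a $k_0$-ary neighbor in $K\setminus L$. By anti-monotonicity, this neighbor is in $[k_0,l]_C$. It is then in $[k,l]_C\subseteq[k,l]_P$. For $k\le k_0$ this again follows from anti-monotonicity. For $k>k_0$ it holds because a $k_0$-ary tree has the same forks for $k$ as for $k_0$.

*Case $l=l_0$ and $k<k_0$.* Put $K=[k,l_0]_P$. Then $K\supseteq[k_0,l_0]_P=L$, and $K\ne L$ by minimality of $k_0$. Take $t\in K\setminus L$ with the fewest nodes. Its children are in $L$, and it is $k_0$-ary by Proposition 1(a).

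If $t$ were $k$-ary, admissibility would make $t|_{l_0}$ the $l_0$-truncation of a member of $P_k\subseteq L$, and $t$ would be in $L$. So some node of $t$ has more than $k$ children. Delete its last child. This creates no new $(k,l_0)$-fork, so the resulting tree $u$ is in $K$. By the choice of $t$, it is in $L$. Now $t$ arises from $u$ by appending or replacing one child of the root, and the observation applies. □

**Theorem 3.** *Algorithm 1 runs in polynomial time, is consistent with its input, and is successful on the class of all contextual tree languages. A language $L$ of size $s$ has a sufficient sample of shared size $O(s^4)$ that contains at most one negative example. On every input that includes this sample and is consistent with $L$, the algorithm returns the least parameters of $L$ and the representative set for them. No learner can replace "at most one" by "none".*

**Proof** The running time and consistency are given by Proposition 10. As positive examples, take the set $S$ of Proposition 12. If $j_0>0$, take the tree of Proposition 13 as the negative example. The sample has $O(s^3)$ distinct subtrees and width at most $s$, so its shared size is $O(s^4)$.

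Let $(Pos,Neg)$ include this sample and be consistent with $L$. By Proposition 12, $H_j(Pos)=H_j(L)$ for all $j\le s$. For $j<j_0$, this language contains the negative example. For $j=j_0$, it equals $L$. So step 2 selects $j_0$, and step 3 adds exactly the neighbors outside $L$.

Since $C\subseteq Pos\subseteq L$, the pair $(k_0,l_0)$ is admissible for $Pos$ and has language $L$. It is listed in step 1, for otherwise lowering it as in the proof of Proposition 10 would contradict its minimality. By Proposition 14, every listed pair that precedes it in step 4 accepts a member of the enlarged $Neg$. Hence the output is $k_0$, $l_0$ and $F_{(k_0,l_0)}(L)$. The last assertion is Proposition 9. □

Sharing remains necessary when negative examples are allowed. For the tree $t_n$ of Theorem 1(c) with $k=l=2$, the two languages in the proof of Proposition 4 have size $O(n)$ and differ only on trees with at least $2^n-1$ nodes. One of their two sufficient samples must contain such a tree, since otherwise the union of the samples would be consistent with both languages.

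## 6 Further Work

Theorem 2 identifies the growth constant for all $k,l\ge2$, but we have evaluated it only for $l\le3$. For larger $l$, Proposition 5 places $\ln\gamma_{k,l}$ between $(\ln2)/(l-1)$ and $1/(l-2)$. The case of a fixed alphabet and growing $l$ is also open.

The negative example in Theorem 3 has to be well chosen, and the exponent in $O(s^4)$ has not been optimized. Our results concern the contextual languages themselves. The wrappers of [14] also use wildcards and ignore unmarked forks, and they would need a separate analysis.

## 7 Conclusion

We have given the identification theorem for $(k,l)$-contextual tree languages an optimal quantitative form. The worst-case sample size is determined exactly in terms of the number of forks, and its logarithm is determined asymptotically in terms of the size of the alphabet. We have also shown that the parameters need not be supplied. With shared subtrees, they can be learned along with the language in polynomial time and data, and one negative example is both sufficient and, in general, necessary.
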